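# The Query Complexity of Nonlinear Two-Time-Scale Stochastic Approximation: The Costs of the Two Scales Multiply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-time-scale stochastic approximation solves two coupled equations by letting a fast variable $x\in\mathbb R^n$ track its equilibrium while a slow variable $y\in\mathbb R^m$ moves. We ask whether any algorithm can avoid solving the fast equation over and over. Under the Lipschitz and monotonicity assumptions of Doan (2021), the answer is no. Up to logarithms of the two condition numbers $\kappa_F,\kappa_G$, the optimal number of operator queries for accuracy $\varepsilon$ is
$$\min\{n,\kappa_F\}\cdot\min\{m,\kappa_G\}\cdot\log(1/\varepsilon).$$
The lower bound holds for all randomized algorithms, even without noise. A nested method attains it, also when each query is replaced by a batch of Markovian samples. Thus, for $n=m=d$, ill-conditioned nonlinear problems need about $d^2$ queries, while linear or jointly monotone ones need about $d$. A second construction shows that the dimensions still multiply for smooth, strongly convex bilevel optimization with access to all derivatives. With $N$ time scales, it gives a lower bound of order $d^N$.

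## 1 Nonlinear two-time-scale SA

Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $G:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ be unknown operators. The task is to solve
$$F(x^\star,y^\star)=0,\qquad G(x^\star,y^\star)=0.\tag{1}$$
Two-time-scale stochastic approximation (SA) [2] uses samples $\xi_k$ and the recursion
$$x_{k+1}=x_k-\alpha_kF(x_k,y_k;\xi_k),\qquad y_{k+1}=y_k-\beta_kG(x_k,y_k;\xi_k),\qquad \beta_k\ll\alpha_k.\tag{2}$$
The pair $(F,G)$ need not be monotone. One assumes instead that $F(\cdot,y)$ is strongly monotone, with root $H(y)$, and that the reduced operator $g(y)=G(H(y),y)$ is strongly monotone at $y^\star$. Under these conditions Doan [1] gave a mean square bound of order $\log(k)/k^{2/3}$ for Markovian samples, and emphasized the problem of making the two iterates converge as fast as possible.

Separating the step sizes is expensive, because the fast iterate must re-equilibrate after every significant move of the slow one. This cost could be a defect of (2). A better method might keep a model of $F$, predict how $H(y)$ moves, or localize both variables at once. If $F$ and $G$ are affine, for instance, $n+m+1$ exact evaluations determine them. We show that for nonlinear operators no such saving is possible in the worst case.

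### 1.1 Motivating applications

In gradient temporal-difference learning with nonlinear function approximation [3], the fast equation is a linear system whose matrix depends on the slow variable. One would like to reuse the work spent on earlier matrices. Our first family of hard instances abstracts this situation: as $y$ advances, the fast equation runs through unrelated linear systems in the same space.

In bilevel optimization [4], one minimizes $\varphi_2(H(y),y)$ with $H(y)=\arg\min_x\varphi_1(x,y)$. Strongly convex–concave saddle problems are a special case, and a single cutting-plane method solves them with $\widetilde O(n+m)$ queries. Our second family shows that this does not extend to general strongly convex bilevel problems.

### 1.2 Main contributions

Write $T_F=\min\{n,\kappa_F\}$ and $T_G=\min\{m,\kappa_G\}$.

* Theorems 1 and 2 show that the query complexity of (1) is $T_FT_G\log(1/\varepsilon)$, up to logarithms of the condition numbers. This covers all relative sizes of dimension and condition number, provided $T_F,T_G$ exceed an absolute constant and $m\gtrsim\log T_F$. The last condition is automatic in the setting $n=m$ of [1].
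* Theorem 3 proves a lower bound of $nm/18$ with polynomial condition numbers, when $F(\cdot,y)$ and $g$ are gradients of smooth strongly convex functions. A query may reveal the problem on a whole small ball. For $N$ levels the bound is $d_1\cdots d_N/(2\cdot3^N)$.

These results count queries, that is, updates of the iterates. They identify the part of the cost that no batch size can remove. We do not optimize the batch size or the arithmetic cost. Theorem 2 uses the fact that [1] requires monotonicity of $g$ only at $y^\star$. For fully monotone $g$, we prove the product bound only for polynomially large condition numbers.

### 1.3 Related works

Work since [1] has mainly concerned the dependence on $k$. Under martingale noise, the rate $O(1/k)$ is known with a smooth $H$ [5], with operator averaging [6], and for (2) itself under Lipschitz conditions [7]. The papers [8, 9, 10] give upper and lower bounds on the effect of nonlinearity. Their lower bounds concern the recursion (2), whereas ours apply to every algorithm.

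The information complexity of one equation goes back to Nemirovski and Yudin [11]. Our upper bound simply nests the center-of-gravity method (see [11]) and the extragradient method [12]. The lower bounds are the contribution.

Our slow variable follows a robust zero-chain in the sense of [13, 14], similar to the chain for quasar-convex functions in [15]. Placing a hard inner problem between consecutive links is an idea from minimax lower bounds [16, 17]. See [18, 19, 20] for bilevel lower bounds, and [21] for saddle problems with nonlinear coupling. Chain constructions spend a new direction on every link, so in the noiseless case their bounds do not exceed the dimension. We must reuse the same $n$ fast coordinates many times. We know of no earlier bound for (1) that is superlinear in $n+m$.

Lemma 2 uses the conditional invariance of a random matrix after adaptive queries, as in [22]. Theorem 3 uses local smoothing of a maximum, as in [23]. Closest to it in spirit is the proof in [24] that two nested binary searches are necessary for planar Tarski fixed points.

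## 2 Main Results

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Main Assumptions

We use the operator assumptions of [1] in normalized form, with $\kappa_F,\kappa_G\ge2$.

**Assumption 1.** $F$ and $G$ are $1$-Lipschitz with respect to $\|x\|+\|y\|$. The root $H(y)$ of $F(\cdot,y)$ is $1$-Lipschitz.

**Assumption 2.** For all $x,x',y$, we have $\langle F(x,y)-F(x',y),x-x'\rangle\ge\|x-x'\|^2/\kappa_F$.

**Assumption 3.** The operator $g(y)=G(H(y),y)$ has a root $y^\star$, and $\langle g(y),y-y^\star\rangle\ge\|y-y^\star\|^2/\kappa_G$ for all $y$.

**Remark 1.** Consider a problem with the general constants $L_F,L_G,L_H,\mu_F,\mu_G$ of [1]. Rescaling $x$ by $\max\{1,L_H\}$ and multiplying $F,G$ by constants puts it in this form, with $\kappa_F=L_F/\mu_F$ and $\kappa_G=L_G\max\{1,L_H\}/\mu_G$.

We also normalize $\|x^\star\|,\|y^\star\|\le1$. A *query* at $(x,y)$ returns $F(x,y)$ and $G(x,y)$. Let $Q(\varepsilon)$ be the least number of adaptive queries with which a randomized algorithm, on every such problem, outputs $\hat y$ satisfying $\|\hat y-y^\star\|\le\varepsilon$ with probability at least $2/3$. Computation and memory are unrestricted.

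The next assumption follows from the noise assumptions of [1].

**Assumption 4.** The samples $\xi_k$ form a Markov chain. For $\|x\|,\|y\|\le20$, the errors $F(x,y;\xi_k)-F(x,y)$ and $G(x,y;\xi_k)-G(x,y)$ have norm at most $\sigma$. For $k\ge\tau(\alpha)$, their means given any initial state have norm at most $\alpha$.

In this model, a query evaluates a batch of consecutive samples at one point. Exact observations are a special case, so our lower bounds hold for every batch size.

### 2.2 Preliminaries

We state four lemmas, which are proved in Section 3. The first solves one equation.

**Lemma 1.** Let $A:\mathbb R^k\to\mathbb R^k$ be $2$-Lipschitz, with $A(z^\star)=0$ and $\langle A(z),z-z^\star\rangle\ge\|z-z^\star\|^2/\kappa$, where $\kappa\ge2$. Given a point within $R$ of $z^\star$, one can find a point within $R/2$ using $C\min\{\kappa,k\log\kappa\}$ evaluations. All evaluations are made within $3R$ of $z^\star$, and each may have an arbitrary error of norm at most $R/(32\kappa^2)$.

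**A hard fast equation.** Let $q\ge1$ be an integer, $K=32q$, $\gamma=\sqrt{1-1/K}$ and $\nu\ge33K$. In $\mathbb C^\nu$, let $U$ be a Haar-distributed isometry from $e_\nu^\perp$ onto $e_1^\perp$, extended by $Ue_\nu=0$. Define
$$h=K^{-1/2}(I-\gamma U)^{-1}e_1.\tag{3}$$
Both the dimension and the condition number of this system can be $O(q)$, yet $q$ queries do not solve it even to constant accuracy.

**Lemma 2.** Always $\|h\|\le1$. Suppose a deterministic algorithm adaptively chooses $x_1,\dots,x_q$ and observes the products $Ux_t$. With probability at least $5/6$, we have $\|x_t-h\|\ge1/2$ for all $t$.

**Coupling many fast equations.** Identify $\mathbb C^\nu$ with $\mathbb R^{2\nu}$. Let $\Pi_r$ be the projection onto the centered ball of radius $r$, and write
$$[s]_a^b=\min\Big\{1,\max\Big\{0,\frac{s-a}{b-a}\Big\}\Big\}.$$
Take an even $T\ge2$, orthonormal vectors $v_1,\dots,v_T\in\mathbb R^m$, and pairs $(U_i,h_i)$ as in (3). Put $s_0=1$, $s_i=\langle v_i,y\rangle$, $\varrho=\|y\|/\sqrt T$ and $y^\circ=\sum_iv_i$. For $1\le i\le T$, define
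$$\begin{aligned}
w_i(y)&=\min\Big\{[s_{i-1}]_{1/4}^{3/8},\ 1-[\max_{j\ge i}s_j]_{1/8}^{1/4},\ 1-[\varrho]_4^5\Big\},\\
a_i(y)&=\min\Big\{[s_{i-1}]_{3/8}^{1/2},\ 1-[s_i]_{1/2}^{3/4}\Big\},\\
\theta_i(x,y)&=\min\Big\{[w_i(y)]_{3/4}^1,\ [\|x-h_i\|]_{1/4}^{1/2}\Big\}.
\end{aligned}$$
A *block* is the pair of operators
$$\begin{aligned}
F^\circ(x,y)&=x-\sum_i\big(\gamma U_i\Pi_{w_i}x+w_iK^{-1/2}e_1\big),\\
G^\circ(x,y)&=\big(1-[\varrho]_3^4\big)\Big\{\Pi_1\Big(-\sum_ia_i(1-\theta_i)v_i\Big)+[s_T]_{3/8}^{1/2}\,\Pi_1(y-y^\circ)\Big\}+[\varrho]_2^3\,y.
\end{aligned}\tag{4}$$
The weight $w_i$ switches on the $i$-th fast equation. The factor $1-\theta_i$ hides the next slow direction $v_i$ until that equation has been solved.

**Lemma 3.** Every block has the following properties.

(a) $F^\circ$ and $G^\circ$ are $C$-Lipschitz. The operator $F^\circ(\cdot,y)$ is $1/(2K)$-strongly monotone, and its root $H^\circ(y)=\sum_iw_i(y)h_i$ is $16$-Lipschitz.

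(b) For all $y$, we have $\langle G^\circ(H^\circ(y),y),y-y^\circ\rangle\ge\|y-y^\circ\|^2/(64T)$.

(c) $(F^\circ,G^\circ)$ equals $(x,y)$ if $\|y\|\ge5\sqrt T$, and equals $(x,y-y^\circ)$ if $\|y-y^\circ\|\le1/4$.

(d) For each $i$ there is a map $O_i(x,y)$, computable from $(v_j,U_j)_{j<i}$ and the single product $U_ix$, that equals $(F^\circ,G^\circ)(x,y)$ whenever $\max_{j\ge i}s_j\le1/8$ and $\|x-h_i\|\ge1/2$.

**A randomly moving target.** Fix integers $N,k\ge1$, $k'\ge0$ and $D\ge k+k'$, and a mesh $\rho\in(0,1]$. Set
$$\delta=\frac1{640ND^3},\qquad\eta=\frac{\delta\rho}{2D}.\tag{5}$$
Triangulate each cube of $\rho\mathbb Z^{k'}$ by the ordering of the coordinates (the Kuhn triangulation). Assign independent uniform $[0,1]$ values to the vertices and interpolate affinely. Let $\chi_1,\dots,\chi_k$ be independent functions of this kind. For $k'=0$ they are uniform constants. Define
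$$M(u,y)=\max_{j\le k}|u_j-\chi_j(y)|.\tag{6}$$
The partial derivatives of $\chi_j$ are bounded by $1/\rho$. Hence every term in (6) is $(\delta/\eta)$-Lipschitz in the sup norm.

A *call* at $(u,y)$ returns $M$ on the sup-norm ball of radius $3\eta$ around $(u,y)$. The call is a *hit* if $M(u,y)\le10\delta$.

**Lemma 4.** Suppose a deterministic procedure makes at most $q$ adaptive calls, where $q\ge1$. With probability at least $1-1/(2N)$, every family of hits whose $y$-components are pairwise more than $6D\rho$ apart in sup norm has fewer than $3q/k$ members.

### 2.3 Convergence Rates

**Theorem 1.** Under Assumptions 1–3, for $\varepsilon\le1/2$,
$$Q(\varepsilon)\le\bar Q:=C\min\{\kappa_F,n\log\kappa_F\}\,\min\{\kappa_G,m\log\kappa_G\}\,\log\kappa_G\,\log(1/\varepsilon).$$
Under Assumption 4, the same number of queries suffices with batches of length $b=\lceil12\bar Q\sigma^2(2\tau(\alpha)+1)/\varepsilon_0^2\rceil$, where $\varepsilon_0=\varepsilon/(64\kappa_F\kappa_G)^2$ and $\alpha=\varepsilon_0^2/(12\sigma\bar Q)$.

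*Proof.* We maintain a point with $\|y-y^\star\|\le R$ and $\|x-x^\star\|\le2R$, starting from the origin and $R=1$. To halve $R$, apply Lemma 1 to $g$, which is $2$-Lipschitz.

When $g(y')$ is requested, we have $\|y'-y^\star\|\le3R$, so $\|x-H(y')\|\le5R$. Applying Lemma 1 to $F(\cdot,y')$ a total of $O(\log\kappa_G)$ times gives $x'$ within $R/(64\kappa_G^2)$ of $H(y')$. We return $G(x',y')$. After the slow error has been halved, one more fast solve restores the bound on $x$. We stop when $R\le\varepsilon/2$. This takes at most $\bar Q$ queries, all with $\|x\|,\|y\|\le20$, and it tolerates an error $\varepsilon_0$ in every answer.

Under Assumption 4, two errors in a batch that are at least $\tau(\alpha)$ steps apart have expected inner product at most $\sigma\alpha$. So, given the past, each batch average has mean square error at most
$$\sigma^2(2\tau(\alpha)+1)/b+\sigma\alpha\le\varepsilon_0^2/(6\bar Q).$$
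By Markov's inequality and a union bound over the first inaccurate average, all $2\bar Q$ averages are $\varepsilon_0$-accurate with probability at least $2/3$. ∎

Our main result is that this method is optimal up to logarithms.

**Theorem 2.** Let $\ell=\log(T_FT_G)$. There are absolute constants $c,C_0>0$ such that, if $T_F,T_G\ge C_0$, $m\ge C_0\ell$ and $\varepsilon\le1/8$, then
$$Q(\varepsilon)\ge c\,\min\{n,\kappa_F\}\,\min\Big\{\frac m\ell,\kappa_G\Big\}\Big(1+\frac{\log(1/\varepsilon)}{\log T_G}\Big).$$

*Proof.* We may assume that $n=2\nu$, since a spare coordinate can be left uncoupled. For a small absolute constant $c_1$, set
$$q=\lfloor c_1T_F\rfloor,\qquad T=2\lfloor c_1\min\{m/\ell,\kappa_G\}\rfloor,\qquad\lambda=c_1T^{-3/2},\qquad S=\Big\lceil\frac{\log(1/(4\varepsilon))}{\log(1/\lambda)}\Big\rceil.$$
For $C_0$ large, we have $q\ge1$, $2\le T\le m/2$ and $\nu\ge33K$.

*Step 1: the instance.* Draw $S$ independent blocks, indexed by $l=0,\dots,S-1$. Each has a uniformly random orthonormal frame and independent matrices $U_i$. Put
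$$r_l=\frac{\lambda^l}{2\sqrt T},\qquad \bar y_0=0,\qquad \bar y_{l+1}=\bar y_l+r_ly_l^\circ,\qquad y^\star=\bar y_S.$$
Then $\|y^\star-\bar y_l\|\le2\sqrt Tr_l$, and in particular $\|y^\star\|\le1$.

Let $B_0=\mathbb R^m$ and $B_S=\emptyset$. For $0<l<S$, let $B_l$ be the open ball of radius $5\sqrt Tr_l$ around $\bar y_l$. These sets are nested, and $5\sqrt Tr_{l+1}\le r_l/4$. Define
$$(F,G)(x,y)=r_l\,(F_l^\circ,G_l^\circ)\Big(\frac x{r_l},\frac{y-\bar y_l}{r_l}\Big)\qquad\text{for }y\in B_l\setminus B_{l+1}.$$
By Lemma 3(c), the two adjacent formulas both give $(x,y-\bar y_{l+1})$ on the boundary of $B_{l+1}$. Hence $F$, $G$ and $H$ are globally $C$-Lipschitz, and $F(\cdot,y)$ is $1/(2K)$-strongly monotone. The point $(0,y^\star)$ solves (1).

We next check that
$$\langle g(y),y-y^\star\rangle\ge\|y-y^\star\|^2/(256T).\tag{7}$$
On $B_{S-1}$ this follows from Lemma 3(b). Otherwise let $y\in B_l\setminus B_{l+1}$ with $l<S-1$. Put $\Delta=\|y-\bar y_{l+1}\|$ and $e=\|y^\star-\bar y_{l+1}\|$, so that $e\le2\sqrt T\lambda r_l\le0.4\Delta$.

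If $\Delta\le r_l/4$, then $g(y)=y-\bar y_{l+1}$, and the left side of (7) is at least $0.6\Delta^2$. If $\Delta>r_l/4$, then $e\le8c_1\Delta/T$. Since $\|g(y)\|\le C\Delta$, Lemma 3(b) shows that the left side is at least
$$\Delta^2/(64T)-C\Delta e\ge\Delta^2/(128T).$$
In both cases $\|y-y^\star\|\le1.4\Delta$ gives (7).

After the normalization of Remark 1, the condition numbers are at most $CK\le\kappa_F$ and $CT\le\kappa_G$. So every realization is admissible.

*Step 2: simulating one block.* By averaging over its random seed, it suffices to consider a deterministic algorithm. Extend its run so that it queries $(0,\hat y)$ forever after producing $\hat y$. We assign consecutive groups of $X_0,X_1,\dots,X_{S-1}$ queries to the blocks. The history before group $l$ will depend only on blocks $0,\dots,l-1$.

Condition on those blocks, and use the rescaled coordinates of block $l$. We simulate the continuation of the run in phases $i=1,\dots,T/2$. In phase $i$:

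* If the pending query has $\|x-h_i\|<1/2$, the phase ends and the query remains pending.
* Otherwise, if $\|y\|\ge5\sqrt T$, give the true answer. It is determined by the earlier blocks, or by Lemma 3(c) when $l=0$.
* Otherwise, answer $O_i(x,y)$.

A phase also ends once it has answered $q$ queries, and we then call it *full*. A query answered in phase $i$ is *lucky* if $\|y\|<5\sqrt T$ and $s_j>1/8$ for some $j\ge i$. Let $X_l$ count the answered queries before the first lucky one, or all answered queries if none is lucky.

Each of these $X_l$ queries has either $\|y\|\ge5\sqrt T$, or $s_j\le1/8$ for at least $T/2$ indices. In both cases $\|y-y^\circ_l\|\ge0.6\sqrt T$, so the query lies outside $B_{l+1}$. By Lemma 3(d), its simulated answer is correct. These queries therefore belong to the true run and depend only on blocks $0,\dots,l$, as required. In the original coordinates, each satisfies
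$$\|y-y^\star\|\ge0.6\sqrt Tr_l-2\sqrt Tr_{l+1}\ge\lambda^l/4>\varepsilon.\tag{8}$$

*Step 3: counting queries.* The simulation before phase $i$ is independent of $U_i$. Each answer in that phase uses one product $U_ix$. By Lemma 2, the phase is full with probability at least $5/6$. By Markov's inequality, at least half of the phases are full with probability at least $2/3$.

The simulated queries of phase $i$ depend on the frame only through $v_1,\dots,v_{i-1}$. Given these, each $v_j$ with $j\ge i$ is uniform on the unit sphere of their orthogonal complement. A uniform unit vector in $\mathbb R^k$ has inner product at least $t\ge0$ with a fixed unit vector with probability at most $e^{-kt^2/2}$ [26]. Taking $t=1/(40\sqrt T)$ gives
$$\mathbb P(\text{some query is lucky})\le qT^2\exp\Big(-\frac{m-T}{3200T}\Big)\le\frac1{100},$$
because $qT^2\le e^{2\ell}$ and $T\le2c_1m/\ell$.

Thus $\mathbb P(X_l\ge qT/4)\ge0.65$ for every $l$. By Markov's inequality, with probability at least $1/2$ this event holds for at least $0.3S$ blocks. In that case $\sum_lX_l\ge qTS/14$.

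By (8), an algorithm that uses $Q$ queries, with $Q+1\le qTS/14$, fails with probability at least $1/2$. Since $Q(\varepsilon)\ge1$ trivially, we obtain $Q(\varepsilon)\ge qTS/28$. Finally, $\log(1/\lambda)\le C\log T_G$ gives the stated bound. ∎

Convexity, smoothness and derivative information do not remove the product of the dimensions. We prove this for any number of time scales. Write $z=(z_1,\dots,z_N)$ with $z_i\in\mathbb R^{d_i}$, where $z_1$ is the fastest variable. Level $i$ minimizes $\varphi_i$ over $z_i$, with $z_{>i}$ fixed and $z_{<i}$ replaced by the responses of the faster levels. We call the resulting function its *reduced objective*.

**Theorem 3.** Fix $N\ge2$. Let $d_1,\dots,d_N\ge6$, $D=\sum_id_i$ and $\delta=1/(640ND^3)$. There are a radius $\eta_1=D^{-O_N(1)}$ and a family of $C^\infty$ problems $(\varphi_1,\dots,\varphi_N)$ with the following properties.

(a) Each reduced objective is $1/(2D)$-strongly convex in $z_i$. Its gradient is $\nabla_{z_i}\varphi_i$ evaluated at the faster responses. The solution $z^\star$ lies in $[-1,2]^D$.

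(b) All partial derivatives of order $s\ge2$ are bounded by $D^{O_{N,s}(1)}$.

(c) Suppose a query at $z$ returns all the $\varphi_i$ on the sup-norm ball of radius $\eta_1$ around $z$. Any randomized algorithm that finds $z_N^\star$ to within $\delta$, with probability at least $2/3$ on every member of the family, needs more than $d_1\cdots d_N/(2\cdot3^N)$ queries.

For $N=2$, take $F=\nabla_x\varphi_1$ and $G=\nabla_y\varphi_2$. After rescaling, Assumptions 1–3 hold with condition numbers polynomial in $n+m$, and $g$ is the gradient of a strongly convex function. The lower bound is $nm/18$, which Theorem 1 matches up to logarithms.

*Proof. Step 1: the instance.* Put $\rho_N=1$, and define recursively
$$\eta_i=\delta\rho_i/(2D),\qquad\rho_{i-1}=\eta_i/(7D).$$
Independently for each $i$, let $M_i(z_i,z_{>i})=\|z_i-\chi^{(i)}(z_{>i})\|_\infty$ be the function (6) with mesh $\rho_i$. Convolve $M_i$ and $\|z_i\|_\infty$ with a smooth product probability density supported on the sup-norm ball of radius $\eta_i$. Call the results $\widetilde M_i$ and $\widetilde M_i^0$. Both are convex in $z_i$, and
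$$|\widetilde M_i-M_i|\le\delta,\qquad|\widetilde M_i-\widetilde M_i^0|\le1.$$
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,6]$ and $0$ on $[7,\infty)$. Define
$$\Gamma_i=\prod_{j<i}\psi(\widetilde M_j/\delta),\qquad\varphi_i=\widetilde M_i^0+\Gamma_i\,(\widetilde M_i-\widetilde M_i^0)+\frac{\|z_i\|^2}{4D}.$$
Partial derivatives of order $s\ge1$ of the convolutions are $O_s(\eta_i^{-s})$. The product rule gives (b).

Let $f_i=\widetilde M_i+\|z_i\|^2/(4D)$, which depends only on $z_{\ge i}$. Since $\chi^{(i)}$ takes values in $[0,1]^{d_i}$,
$$f_i(z_i,z_{>i})-f_i(\chi^{(i)}(z_{>i}),z_{>i})\ge M_i-2\delta-M_i/2.$$
So the minimizer of $f_i$ in $z_i$ has $M_i\le4\delta$ and $\widetilde M_i\le5\delta$. By induction on $i$, we have $\Gamma_i=1$ near the responses of the faster levels, and $\varphi_i=f_i$ there. This proves (a).

*Step 2: simulating a query by calls.* Given a query $z$, begin at level $i=1$. Make a call to $M_i$ at $z_{\ge i}$, unless an earlier call to $M_i$ lies within $\eta_i$ of this point. All distances here are in sup norm. Now $M_i$ is known within $2\eta_i$ of $z_{\ge i}$, so $\widetilde M_i$ is known on the query ball.

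If $M_i(z_{\ge i})>9\delta$, stop. In this case $\widetilde M_i>7\delta$ on the query ball, so $\Gamma_j=0$ there for every $j>i$. Otherwise continue to the next level, if there is one. The calls made in this way determine the answer.

The calls to $M_{i+1}$ are pairwise more than $\eta_{i+1}=7D\rho_i$ apart. Each comes from a query with $M_i\le9\delta$, which lies within $\eta_i$ of a hit at level $i$. The $z_{>i}$-components of these hits are therefore pairwise more than $6D\rho_i$ apart.

*Step 3: counting calls.* Consider a deterministic algorithm with $q$ queries. Put $q_1=q$ and $q_{i+1}=\lfloor3q_i/d_i\rfloor$. Treat the output $\hat z_N$ as one additional call to $M_N$.

For each $i<N$ with $q_i\ge1$, condition on the other levels and apply Lemma 4 to the first $q_i$ calls at level $i$. At level $N$, apply it to the first $q_N+1$ calls. With probability at least $1/2$, all these conclusions hold. On that event, Step 2 and induction show that the queries generate at most $q_i$ calls at each level $i$.

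If also $\|\hat z_N-z_N^\star\|\le\delta$, the additional call is a hit. Then $d_N<3(q_N+1)$, so
$$\frac{d_N}6<q_N\le\frac{3^{N-1}q}{d_1\cdots d_{N-1}}.$$
Hence, for $q\le d_1\cdots d_N/(2\cdot3^N)$, the algorithm fails with probability at least $1/2$. Averaging over the random seed proves (c). ∎

## 3 Proof of Main Lemmas

We need one estimate for random unitary matrices, which is proved in the appendix.

**Lemma 5.** Let $W$ be a Haar unitary matrix of size $k\ge2$. Let $\Theta$ be a fixed matrix and $u,\zeta$ fixed vectors, all of norm at most one. For every integer $t\ge1$,
$$\mathbb E\,|\langle u,W(\Theta W)^{t-1}\zeta\rangle|^2\le2/k.$$

### 3.1 Proof of Lemma 1

Put $\mu=1/\kappa$ and $e=\mu^2R/32$. We give two methods and use the cheaper one.

*Extragradient.* Let $z'=z-A(z)/4$ and $z^+=z-A(z')/4$. Expanding the square gives
$$\begin{aligned}
\|z^+-z^\star\|^2&=\|z-z^\star\|^2-\tfrac12\langle A(z'),z'-z^\star\rangle-\|z-z'\|^2+\tfrac1{16}\|A(z')-A(z)\|^2\\
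&\le\|z-z^\star\|^2-\tfrac\mu2\|z'-z^\star\|^2-\tfrac34\|z-z'\|^2\\
&\le(1-\mu/4)\|z-z^\star\|^2.
\end{aligned}$$
Evaluation errors move $z^+$ by at most $e$. After $t$ steps the distance to $z^\star$ is at most $(1-\mu/8)^tR+8e/\mu$. This is at most $R/2$ for $t=\lceil12\kappa\rceil$. The same bound keeps all evaluation points within $3R$.

*Center of gravity.* Start with the ball of radius $2R$ around the given point. Evaluate at the centroid $z$ of the current body, obtaining $\hat A$, and write $\Delta=\|z-z^\star\|$. If $\|\hat A\|\le\mu R/4$, stop: then $\mu\Delta\le\|A(z)\|\le\mu R/2$.

Otherwise $\Delta\ge\mu R/16$, so $e\le\mu\Delta/2$. It follows that $\langle\hat A,z-z^\star\rangle\ge\mu\Delta^2/2$ and $\|\hat A\|\le3\Delta$. Intersect the body with $\{u:\langle\hat A,z-u\rangle\ge0\}$. This retains the ball of radius $\mu^2R/96$ around $z^\star$. A cut through the centroid retains at most a fraction $1-\exp(-1)$ of the volume [25]. So the method stops after $O(k\log\kappa)$ evaluations. ∎

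### 3.2 Proof of Lemma 2

Put $\omega=\sqrt Kh$, so that $\omega=e_1+\gamma U\omega$. The two summands are orthogonal, and $\|U\omega\|^2=\|\omega\|^2-|\langle e_\nu,\omega\rangle|^2$. Therefore
$$\|h\|^2=1-\gamma^2|\langle e_\nu,\omega\rangle|^2\le1.\tag{9}$$
By Gram–Schmidt, the algorithm can be simulated with adaptive orthonormal queries $u_1,\dots,u_q\in e_\nu^\perp$, such that every $x_t$ lies in $\mathcal L=\operatorname{span}_{\mathbb C}(e_\nu,u_1,\dots,u_q)$. By (9),
$$\operatorname{dist}(h,\mathcal L)^2=1-|\langle e_\nu,\omega\rangle|^2-\frac1K\sum_{t=1}^q|\langle u_t,\omega\rangle|^2.\tag{10}$$

Condition on the first $j<q$ answers, and let $V=\operatorname{span}(u_1,\dots,u_j)$. Write $P_V$ for the orthogonal projection onto $V$, and split $U=U_0+W$ with $U_0=UP_V$. The matrix $U_0$ is known. By unitary invariance, applied after each query, $W$ is conditionally a Haar isometry from
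$$E=(V+\mathbb Ce_\nu)^\perp\quad\text{onto}\quad E'=(UV+\mathbb Ce_1)^\perp,$$
extended by zero. These spaces have dimension $k=\nu-1-j\ge32K$.

Let $Z=(I-\gamma U_0)^{-1}$. For $f\perp UV$, the decomposition $Zf=f+\gamma U_0Zf$ is orthogonal. Hence $\|Zf\|^2=\|f\|^2+\gamma^2\|P_VZf\|^2$, which implies
$$\|P_{V^\perp}Zf\|\le\|f\|\qquad(f\perp UV).\tag{11}$$
Let $v\perp V$ be a unit vector determined by the history. By (11), each of
$$\Theta=P_EZ|_{E'},\qquad\zeta=P_EZe_1,\qquad u=P_{E'}Z^*v,\qquad\langle v,Ze_1\rangle$$
has norm at most one.

From $\omega=Z(e_1+\gamma W\omega)$ we obtain $P_E\omega=\zeta+\gamma\Theta WP_E\omega$. Consequently
$$\langle v,\omega\rangle=\langle v,Ze_1\rangle+\sum_{t\ge1}\gamma^t\langle u,W(\Theta W)^{t-1}\zeta\rangle.$$
The terms are orthogonal in $L^2$, because the law of $W$ is invariant under multiplication by a phase. Lemma 5 now gives
$$\mathbb E\big[|\langle v,\omega\rangle|^2\mid\text{history}\big]\le|\langle v,Ze_1\rangle|^2+\frac{2K}k\le|\langle v,Ze_1\rangle|^2+\frac1{16}.$$
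For $j=0$ and $v=e_\nu$, the right side is $1/16$. For $v=u_{j+1}$, it is at most $17/16$.

The total subtracted in (10) thus has mean at most $1/16+17q/(16K)<1/8$. By Markov's inequality, it exceeds $3/4$ with probability at most $1/6$. ∎

### 3.3 Proof of Lemma 3

(a) Let $i<j$. If $w_i>0$ then $s_{j-1}<1/4$, whereas $w_j>0$ requires $s_{j-1}>1/4$. So at most one weight is positive at any point. Each weight is $8$-Lipschitz, which gives
$$\sum_i|w_i(y)-w_i(y')|\le16\|y-y'\|.$$
The map $\gamma U_i\Pi_wx+wK^{-1/2}e_1$ vanishes for $w=0$. It is $\gamma$-Lipschitz in $x$ and $2$-Lipschitz in $w$. Its fixed point is $wh_i$, because $\|h_i\|\le1$. Together with $1-\gamma\ge1/(2K)$, this proves the claims about $F^\circ$ and $H^\circ$.

The vector $(a_i)_i$ is $12$-Lipschitz in $y$, since the $v_i$ are orthonormal. The vector $(a_i\theta_i)_i$ has $C$-Lipschitz entries, at most one of which is nonzero at any point. So it is $C$-Lipschitz too. The first summand of $G^\circ$ is therefore built from bounded $C$-Lipschitz factors. The last summand, $[\varrho]_2^3y$, is $4$-Lipschitz.

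(b) At $x=H^\circ(y)$, every $\theta_i$ vanishes: either $w_i\le3/4$, or $\|x-h_i\|=(1-w_i)\|h_i\|\le1/4$.

Put $\Delta=\|y-y^\circ\|$. Since $a_i>0$ implies $s_i<3/4$,
$$\Big\langle\Pi_1\Big(-\sum_ia_iv_i\Big),y-y^\circ\Big\rangle\ge\frac{\|a\|_1}{4\max\{1,\|a\|_2\}}.\tag{12}$$
The other two vector terms in $G^\circ$ also have nonnegative inner product with $y-y^\circ$. It suffices to find one large contribution.

* If $\varrho\ge3$, the last term contributes $\langle y,y-y^\circ\rangle\ge\frac23\|y\|^2\ge\frac38\Delta^2$.
* If $\varrho<3$ and some $s_i\le1/2$, the first such index has $a_i=1$. Then (12) contributes at least $1/4\ge\Delta^2/(64T)$, as $\Delta\le4\sqrt T$.
* If $\varrho<3$ and all $s_i>1/2$, the middle term contributes $\min\{\Delta,\Delta^2\}\ge\Delta^2/(4\sqrt T)$.

(c) If $\varrho\ge5$, all $w_i$ vanish and only the last term of $G^\circ$ remains. If $\|y-y^\circ\|\le1/4$, then $\varrho\le2$ and every $s_i\ge3/4$. So all $w_i$ and $a_i$ vanish, and (4) reduces to $(x,y-y^\circ)$.

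(d) Define $O_i$ from (4) by replacing $s_j$ with $0$ for all $j\ge i$, and deleting the summands $a_j(1-\theta_j)v_j$ with $j\ge i$. This uses only the permitted data.

Suppose $\max_{j\ge i}s_j\le1/8$. The replacement changes none of the weights $w_j$ or $a_j$. Moreover, $w_j=a_j=0$ for $j>i$, and $[s_T]_{3/8}^{1/2}=0$. Only the deleted summand with index $i$ remains to be checked. It can contribute to $G^\circ$ only if $s_{i-1}>3/8$ and $\varrho<4$. In that case $w_i=1$, so $\|x-h_i\|\ge1/2$ forces $\theta_i=1$, and the summand vanishes. ∎

### 3.4 Proof of Lemma 4

All distances are in sup norm. The distance between two calls means the distance between their $y$-components.

*Revealing the randomness.* To *expose* coordinate $j$ at a call $(u,y)$ is to reveal all vertex values of $\chi_j$ within $2\rho$ of $y$. This determines the $j$-th term of (6) on the ball of the call. Coordinate $j$ is *fresh* if it has not been exposed at an earlier call within distance $3\rho$. In that case none of the vertex values that determine $\chi_j(y)$ has been revealed.

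At call $t$, let $J_t$ consist of the fresh coordinates for which $|u_j-\chi_j(y)|$ is within $10\delta$ of the largest such value among fresh coordinates. Expose $J_t$ and all coordinates that are not fresh. On the ball of the call, each term differs from its central value by at most $3\delta$. So the answer is the maximum over the exposed coordinates. At a hit, every coordinate is exposed.

*Few fresh coordinates are exposed.* Fix sets $J'_1,\dots,J'_q$ of total size $s$. Consider the modified run that uses $J'_t$ in place of $J_t$ and answers with the maximum over exposed coordinates. Abort it if a prescribed coordinate is not fresh, or if nothing is exposed. Calls that are never made correspond to empty sets.

In this run, the variables revealed next are determined by those already revealed. Hence the unrevealed variables remain independent and uniform. Given the past, the values $\chi_j(y)$ for $j\in J'_t$ are therefore independent. Each has density at most $D$, since some barycentric weight is at least $1/(k'+1)\ge1/D$.

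If the true sets equal the prescribed ones, the two runs coincide. Then the values $|u_j-\chi_j(y)|$, $j\in J'_t$, all lie within $10\delta$ of the first of them. In the modified run this has conditional probability at most $p^{(|J'_t|-1)_+}$, where $p=40D\delta=1/(16ND^2)$. So the prescribed sequence occurs with probability at most $p^{s-q}$. Summing over sequences,
$$\mathbb P\Big(\sum_t|J_t|\ge2q\Big)\le\sum_{s\ge2q}\binom{kq}sp^{s-q}\le\sum_{s\ge2}(2k\sqrt p)^s\le8k^2p\le\frac1{2N}.\tag{13}$$

*Each separated hit costs $k$.* Give call $t$ the weight $1+|J_t|$. Consider the ball of radius $3D\rho$ around a hit. For each coordinate $j$, trace its exposures backward from the hit. This gives a chain of distinct calls, with steps of length at most $3\rho$, that ends at a call with $j\in J_t$.

If some chain has at least $k$ calls, its first $k$ calls lie in the ball. Otherwise all $k$ chains end in the ball. In either case, the calls in the ball have total weight at least $k$.

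For hits that are pairwise more than $6D\rho$ apart, these balls are disjoint. Outside the event in (13), the total weight is less than $3q$. So there are fewer than $3q/k$ such hits. ∎

## References

[1] T. T. Doan, "Finite-time convergence rates of nonlinear two-time-scale stochastic approximation under Markovian noise," arXiv preprint, April 2021.

[2] V. S. Borkar, "Stochastic approximation with two time scales," *Systems & Control Letters*, 1997.

[3] H. R. Maei, C. Szepesvári, S. Bhatnagar, D. Precup, D. Silver, and R. S. Sutton, "Convergent temporal-difference learning with arbitrary smooth function approximation," *NeurIPS*, 2009.

[4] M. Hong, H.-T. Wai, Z. Wang, and Z. Yang, "A two-timescale framework for bilevel optimization: Complexity analysis and application to actor-critic," arXiv:2007.05170.

[5] H. Shen and T. Chen, "A single-timescale analysis for stochastic approximation with multiple coupled sequences," *NeurIPS*, 2022.

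[6] T. T. Doan, "Fast nonlinear two-time-scale stochastic approximation: Achieving $O(1/k)$ finite-sample complexity," arXiv:2401.12764.

[7] S. Chandak, "$O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation," arXiv:2504.19375.

[8] Y. Han, X. Li, and Z. Zhang, "Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation," arXiv:2401.03893.

[9] D. Sarkar and V. Aggarwal, "Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it," arXiv:2606.14488.

[10] D. R. Lamouri, D. Baudry, and N. Gast, "The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes," arXiv:2609.20409.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, 1976.

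[13] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[15] O. Hinder, A. Sidford, and N. Sohoni, "Near-optimal methods for minimizing star-convex functions and beyond," *COLT*, 2020.

[16] H. Li, Y. Tian, J. Zhang, and A. Jadbabaie, "Complexity lower bounds for nonconvex-strongly-concave min-max optimization," *NeurIPS*, 2021.

[17] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He, "The complexity of nonconvex-strongly-concave minimax optimization," *UAI*, 2021.

[18] K. Ji and Y. Liang, "Lower bounds and accelerated algorithms for bilevel optimization," *JMLR*, 2023.

[19] L. Chen and J. Zhang, "On the condition number dependency in bilevel optimization," arXiv preprint, 2025.

[20] L. Pan and J. Yang, "Optimal stochastic bilevel optimization with first-order oracles," arXiv:2610.01843.

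[21] "Optimal oracle complexity of saddle-point problems with nonlinear coupling," arXiv:2612.50851.

[22] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[23] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, 2015.

[24] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, "Tarski's theorem, supermodular games, and the complexity of equilibria," *ITCS*, 2020.

[25] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics*, 1960.

[26] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

[27] P. Diaconis and S. N. Evans, "Linear functionals of eigenvalues of random matrices," *Transactions of the AMS*, 2001.

## A Proof of Lemma 5

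Write a singular value decomposition $\Theta=A\operatorname{diag}(\lambda_1,\dots,\lambda_k)B$, and let each $\lambda_i$ range over the closed complex unit disc. The expectation is an average of squared moduli of polynomials, so it is subharmonic in each $\lambda_i$. By the maximum principle, applied one variable at a time, its maximum is attained with all $|\lambda_i|=1$. We may therefore assume that $\Theta$ is unitary. By homogeneity, we may also assume $\|\zeta\|=1$.

Then $\Theta W$ is Haar distributed, and the quantity to be bounded is $\mathbb E|\langle\Theta u,X\zeta\rangle|^2$ with $X=(\Theta W)^t$. The law of $X$ is invariant under unitary conjugation. Hence the matrix $\Sigma=\mathbb E[X\zeta\zeta^*X^*]$ commutes with every unitary matrix that fixes $\zeta$. It follows that $\zeta$ is an eigenvector of $\Sigma$, and that $\Sigma$ is scalar on $\zeta^\perp$. Since $\Sigma$ is positive semidefinite with trace one, this scalar is at most $1/(k-1)\le2/k$.

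To compute the remaining eigenvalue, invariance lets us average $\zeta$ over the unit sphere. This gives
$$\mathbb E|\langle\zeta,X\zeta\rangle|^2=\frac{\mathbb E|\operatorname{tr}X|^2+k}{k(k+1)}.$$
The $t$-th power of a Haar unitary matrix of size $k$ satisfies $\mathbb E|\operatorname{tr}X|^2=\min\{t,k\}$ [27]. So this eigenvalue is at most $2/(k+1)$. Thus $\|\Sigma\|\le2/k$, which proves the lemma. ∎
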